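# Adaptive estimation for affine stochastic delay differential equations without stability assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** One trajectory of the equation

$$\mathrm dX(t)=\Big(\gamma_0X(t)+\gamma_1X(t-1)+\int_0^1X(t-u)g(u)\,\mathrm du\Big)\mathrm dt+\mathrm dW(t)$$

is observed up to time $T$. We estimate $g,\gamma_0,\gamma_1$ under no condition on the characteristic roots, so the solution may be stable, critical or explosive. A single estimator attains the exact minimax rate over entire balls of the Besov spaces $B^s_{p,q}$, $0<p,q\le\infty$, for all $L^\rho$-losses, $1\le\rho\le\infty$. In the regular zone the rate is $T^{-s/(2s+3)}$. Earlier results required uniformly mixing stationary solutions, and in this zone adaptation cost a logarithmic factor. The proof rests on a martingale inequality that is uniform over all delay measures of bounded total variation.

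*Keywords:* Besov space; explosive process; minimax rates; self-normalized martingale; wavelet shrinkage

## 1. Introduction

### 1.1. The model

Delayed feedback can destabilize a system. Whether it does depends on the feedback law, which is the very object to be estimated. We consider

$$\mathrm dX(t)=(a*X)(t)\,\mathrm dt+\mathrm dW(t),\quad t\ge0,\qquad X=F\text{ on }[-1,0],\tag{1.1}$$

where $(a*X)(t)=\int X(t-u)\,a(\mathrm du)$ and $a$ is a finite signed measure on $[0,1]$. Lags are written as positive numbers, and the maximal delay and noise level are scaled to one. The process $W$ is an $(\mathcal F_t)$-Wiener process. The initial function $F$ is continuous and $\mathcal F_0$-measurable, with

$$\mathbb E\exp(\|F\|_\infty/K)\le2\tag{1.2}$$

for some unknown $K$. We observe $X$ on $[0,T]$.

Let $\chi_a(z)=z-\int \mathrm e^{-zu}a(\mathrm du)$, and let $v_0(a)$ be the largest real part of its zeros. A stationary solution exists precisely when $v_0(a)<0$ (Gushchin and Küchler 2000). Even the negative feedback $a=-\lambda\delta_1$ violates this condition once $\lambda\ge\pi/2$.

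The benchmark is Theorem 3.3 of Reiss (2005). It treats stationary solutions with $v_0(a)\le-\delta<0$ and densities in a ball of $B^s_{p,1}$. For $1<p,\rho<\infty$ and $p(2s+3)\ge3\rho$, it bounds the $L^\rho$-risk of a wavelet estimator by a multiple of $(T/\log T)^{-s/(2s+3)}$. The tuning depends on $\delta$ and on the radius of the ball.

Our main result, Theorem 3.2, strengthens this as follows.

* **Stability is not assumed.** The bound is uniform over the whole ball, including weights with explosive, multiple or nearly imaginary roots.
* **The rate is exact in every zone.** In particular, the logarithm disappears when $p(2s+3)>3\rho$.
* **The range is wider.** We cover $p\le1$, $p=\infty$, every fine index, and $\rho\in\{1,\infty\}$.
* **Only an upper bound on $s$ is needed** to compute the estimator.

### 1.2. The estimation procedure

The stationary theory inverts a covariance operator. For unstable weights no such operator exists, and the empirical covariances may grow exponentially. We work with residuals instead.

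A likelihood fit over a total variation ball produces residuals that are close to the driving noise, however large $X$ is. Their autocorrelation yields a one-step correction of the fit. The corrected statistic behaves like the distribution function of $a$ observed in white noise of level $T^{-1/2}$. We shrink its wavelet coefficients and differentiate.

### 1.3. Related approaches

Reiss (2002) found the rate $T^{-s/(2s+3)}$ for stationary solutions, Sobolev balls and $L^2$-loss. Hoffmann and Reiss (2008) study related inverse problems with a noisy operator. The work on unstable delay equations known to us is parametric and concerns a fixed true parameter (Gushchin and Küchler 1999; Benke and Pap 2015).

Our treatment of explosive modes builds on Lai and Wei (1983), who wrote them as a matrix power applied to a non-degenerate random vector. Faradonbeh *et al.* (2018) and Sarkar and Rakhlin (2019) developed finite-time versions for finite-dimensional systems. The latter combine a three-way spectral splitting with self-normalized bounds, as we do. Their constants in the explosive case depend on the Jordan form. We need an infinite-dimensional bound that stays uniform when roots merge or cross the imaginary axis.

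The pilot estimator is analysed like constrained least squares in Greenshtein and Ritov (2004). The correction is in the spirit of Le Cam's one-step method and of Zhang and Zhang (2014).

We claim no novelty for the sequence-space part of the argument. Denoising before inversion follows Abramovich and Silverman (1998) and Reiss (2005). The division into rate zones is classical (Donoho *et al.* 1996), and adaptation without logarithmic loss is known in Gaussian models (Juditsky 1997; Johnstone and Paul 2014). Rank-dependent thresholds and the associated noise bounds appear in Birgé and Massart (2001), Abramovich *et al.* (2006) and Bellec *et al.* (2018). Schmidt-Hieber (2013) showed how truncating large coefficients gives optimality for all losses at once over Hölder balls.

### 1.4. Structure and notation

Section 2 states the martingale inequality, Section 3 presents the estimator and its risk, and Section 4 gives the lower bound. The proofs occupy Sections 5 to 7. The Appendix lists the wavelet facts used.

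We write $\mathcal M_d$ for the finite signed measures on $[0,d]$ and $\|\mu\|$ for total variation. Densities are identified with measures. The constants $c,C>0$ may change from line to line, and $T$ is large.

Following Erdős *et al.* (2013), $U\prec V$ means that for all $\eta,m>0$,

$$\mathbb P(|U|>T^\eta V)\le CT^{-m}.$$

The constant is uniform over $\|a\|\le R$ and over $F$ satisfying (1.2), for fixed $R$ and $K$. Such a $U$ is also written $O_\prec(V)$. "Simultaneously" means that the exceptional event does not depend on the index in question. Polynomially many such bounds with common constants hold simultaneously.

## 2. Affine delay equations with arbitrary roots

The fundamental solution $x$ vanishes on $(-\infty,0)$ and solves $x'=a*x$ with $x(0)=1$. Its Laplace transform is $1/\chi_a$. Variation of constants gives

$$X(t)=\int_{[0,t]}x(t-v)\,\mathrm dY(v),\qquad \mathrm dY=F(0)\delta_0+\bar F(v)\,\mathrm dv+\mathrm dW,\tag{2.1}$$

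where $\bar F(v)=\int_{(v,1]}F(v-u)\,a(\mathrm du)$ vanishes for $v\ge1$. We need a uniform version of the classical residue expansion of $x$.

**Lemma 2.1.** *For each $R$ there is a $C$ with the following property. If $\|a\|\le R$, there are real polynomials $P$ and $Q$, with $P$ monic and $\deg Q<\deg P=k\le C$, such that:*

(i) *their coefficients are bounded by $C$, and $|Q|\ge1/C$ at the zeros of $P$;*

(ii) *with $x_+(t)$ the sum of the residues of $\mathrm e^{tz}Q(z)/P(z)$, the function $x_-=x-x_+$ is locally Lipschitz apart from a unit jump at zero, and $|x_-(t)|+|x_-'(t)|\le C\mathrm e^{-t/2}$ for almost all $t\ge-3$.*

*The case $k=0$, $Q=0$ is allowed.*

For $d\in\{1,3\}$, $t\ge d$ and $\mu\in\mathcal M_d$, put

$$M^d_t(\mu)=\int\Big(\int_d^tX(v-u)\,\mathrm dW(v)\Big)\mu(\mathrm du).$$

We use a version of the inner integral that is jointly continuous in $(t,u)$, which exists by the proof below. Thus $M_t^d(\mu)$ is defined for data-dependent $\mu$ as well.

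**Theorem 2.2.** *Simultaneously for all $\mu\in\mathcal M_d$,*

$$\sup_{d\le t\le T}|M^d_t(\mu)|\prec\|\mu*X\|_{L^2[d,T]}+\sqrt T\,\|\mu\|.$$

The usual self-normalized inequality involves the logarithm of a Gram determinant, which is of order $T$ in the explosive case. Theorem 2.2 avoids this term.

## 3. Construction of the estimator

### 3.1. The general idea

**Pilot.** Let $\tilde a$ be a measurable maximizer of

$$\int_1^T(\mu*X)\,\mathrm dX-\frac12\int_1^T(\mu*X)^2\,\mathrm dt\quad\text{over }\mu\in\mathcal M_1,\ \|\mu\|\le\log T.$$

An integral $\int(\mu*X)\,\mathrm dX$ always means the $\mu$-integral of the continuous version of $u\mapsto\int X(t-u)\,\mathrm dX(t)$. The criterion is then weak\* continuous on a compact metrizable set, so $\tilde a$ exists.

**Correction.** Put $T'=T-2$, $n=T-5$ and $N=\lceil T^2\rceil$. Let $\Pi$ be the orthogonal projection of $L^2[0,2]$ onto the span of

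$$f_i=N\mathbf 1_{[(i-1)/N,\,i/N)},\qquad 1\le i\le2N.$$

The residual process is $\tilde W(t)=X(t)-\int_1^t(\tilde a*X)(v)\,\mathrm dv$. Its autocorrelation $\hat\phi$ is the step function whose value on the $i$th cell is

$$\frac Nn\int_3^{T'}\Big(\tilde W\big(t-\tfrac{i-1}N\big)-\tilde W\big(t-\tfrac iN\big)\Big)\mathrm d\tilde W(t).$$

This expression is defined by multiplying out and applying the convention above.

Let $A(u)=a([0,u])$ and $\tilde A(u)=\tilde a([0,u])$. We estimate $A$ on $[0,2]$ by

$$\hat A(u)=\tilde A(u)+\hat\phi(u)-\int_0^u\tilde A(u-v)\hat\phi(v)\,\mathrm dv.\tag{3.1}$$

**Shrinkage.** Fix $s_{\max}$ and the wavelet basis $(\psi^0_k,\psi_{jk})$ of $L^2[0,1]$ described in the Appendix. Let $J$ be the largest integer with $2^J\le T/2$. For $j_0\le j\le J$ and $1\le i,k\le2^j$, set

$$y_{jk}=\langle\hat A,\psi_{jk}\rangle,\qquad \tau_{ji}=\frac4{\sqrt n}\Big(\log\frac{2\mathrm e\,2^j}i+\frac{4\log T}i\Big)^{1/2}.$$

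For any vector, a star denotes the decreasing rearrangement of its moduli. At level $j$, the coefficient of rank $i$ keeps its sign and receives the new modulus

$$\max_{l\ge i}\big(y^*_{jl}-\tau_{j,\lceil l/2\rceil}\big)_+.$$

Call the resulting coefficients $\hat\alpha_{jk}$.

**Definition 3.1.** *Put*

$$\hat g=\sum_k\langle\hat A,\psi^0_k\rangle(\psi^0_k)'+\sum_{j=j_0}^J\sum_k\hat\alpha_{jk}\psi_{jk}',$$

$$\hat\gamma_0=\int_0^1\hat A-\int_0^1(1-u)\hat g(u)\,\mathrm du,\qquad \hat\gamma_1=\int_1^2\hat A-\hat\gamma_0-\int_0^1\hat g.$$

*Set $\hat a_T=\hat\gamma_0\delta_0+\hat\gamma_1\delta_1+\hat g$ if $|\hat\gamma_0|+|\hat\gamma_1|+\|\hat g\|_\infty\le T^2$, and $\hat a_T=0$ otherwise.*

### 3.2. Results

Write $W_f(t)=\int_{t-2}^tf(t-v)\,\mathrm dW(v)$. Define the random step function $\xi$ by

$$\langle\xi,f\rangle=n^{-1/2}\int_3^{T'}W_{\Pi f}\,\mathrm dW.$$

Its law does not depend on $a$. The next theorem requires no regularity of $a$.

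**Theorem 3.1.** *Simultaneously for all bounded measurable $f$ on $[0,2]$,*

$$\langle\hat A-A,f\rangle-n^{-1/2}\langle\xi,f\rangle\prec T^{-1/2}\|f\|_1+T^{-2}\|f\|_\infty.\tag{3.2}$$

*For deterministic $f$ with $\|f\|_1\le1$ and $\|f\|_2\le1$,*

$$\mathbb P\big(\langle\xi,f\rangle>\tfrac72\sqrt t\big)\le \mathrm e^{-t},\qquad0<t\le n.\tag{3.3}$$

For $a=\gamma_0\delta_0+\gamma_1\delta_1+g$, let $\|a\|_{\mathcal L^\rho}=|\gamma_0|+|\gamma_1|+\|g\|_\rho$. The parameter class is the full ball

$$\mathcal B(s,p,q,S)=\{a:|\gamma_0|+|\gamma_1|+\|g\|_{B^s_{p,q}}\le S\}.$$

Put $s'=s-(1/p-1/\rho)_+$ and

$$r_T=\begin{cases}T^{-s/(2s+3)},&\rho<\infty,\ p(2s+3)>3\rho\quad\text{(regular)},\\[2pt] (T/\log T)^{-s/(2s+3)}(\log T)^{(1-p/q)_+/\rho},&\rho<\infty,\ p(2s+3)=3\rho\quad\text{(critical)},\\[2pt] (T/\log T)^{-s'/(2s+3-2/p)},&\text{otherwise}\quad\text{(sparse)}.\end{cases}$$

**Theorem 3.2.** *Let $0<p,q\le\infty$, $1\le\rho\le\infty$, $(1/p-1/\rho)_+<s\le s_{\max}$ and $S,K>0$. Then for all large $T$,*

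$$\sup_{a\in\mathcal B(s,p,q,S)}\ \sup_F\ \mathbb E_a\|\hat a_T-a\|_{\mathcal L^\rho}\le Cr_T,$$

*where $F$ ranges over the initial functions satisfying (1.2). The estimator does not depend on $s,p,q,\rho,S$ or $K$.*

### 3.3. Discussion

The stationary setting is a special case. If $\|a\|\le R$ and $v_0(a)\le-\delta$, the stationary covariance function is uniformly bounded and Lipschitz (Reiss 2005, Lemma 5.2). The inequalities of Dudley and Borell then give (1.2) with $K=K(R,\delta)$. For $q=1<p$ and $p(2s+3)\ge3\rho$ we have $r_T\le(T/\log T)^{-s/(2s+3)}$. Thus Theorem 3.2 contains the earlier risk bound.

**Example 3.1.** A step function $g$ belongs to $B^s_{1/s,\infty}$ for every $s>0$. Taking $3<s\le s_{\max}$ gives the rate $(T/\log T)^{-1/(3\rho)}$ for every $\rho<\infty$. Reiss (2005, Example 3.1) obtained almost $T^{-1/5}$ for $\rho$ near one, and expected that an extension to $p<1$ would give almost $T^{-1/3}$ in $L^1$. This is confirmed, with or without stability.

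Our rates are worst-case rates. We do not study the faster estimation that is possible in the finitely many unstable directions, nor the effect of discrete sampling.

## 4. Optimality of the estimator

**Theorem 4.1.** *Let the parameters be as in Theorem 3.2 and let $F=0$. There are $c>0$ and $\delta=\delta(S)>0$ such that, for large $T$,*

$$\inf_{\bar a}\ \sup_{a\in\mathcal B(s,p,q,S),\ v_0(a)\le-\delta}\mathbb E_a\|\bar a-a\|_{\mathcal L^\rho}\ge c\,r_T,$$

*where the infimum is over all estimators based on $(X(t),t\le T)$.*

**Corollary 4.2.** *The minimax risk over $\mathcal B(s,p,q,S)$ and (1.2) is of exact order $r_T$. Restricting to the weights with $v_0(a)\le-\delta(S)$, or knowing $s,p,q,S$, does not change this order.*

## 5. Proofs for the delay equation

### 5.1. Proof of Lemma 2.1

The ball $\{\|a\|\le R\}$ is weak\* compact, and weak\* convergence in it implies locally uniform convergence of $\chi_a$. It therefore suffices to find constants that work in a neighbourhood of a given $a_0$.

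For $\operatorname{Re}z\ge-1$ we have $|\chi_a(z)-z|\le \mathrm eR$. Choose $\sigma\in(1/2,1)$ such that $\chi_{a_0}$ has no zero on the line $\operatorname{Re}z=-\sigma$, and put

$$\Omega=\{\operatorname{Re}z>-\sigma,\ |z|<\mathrm eR+2\}.$$

For $a$ near $a_0$, we have $|\chi_a(z)|\ge c|z|$ on the line and on $\partial\Omega$. All zeros to the right of the line lie in $\Omega$, and their number $k$ is constant by Rouché's theorem. Since $\chi_a'$ is bounded on $\bar\Omega$, they keep a fixed distance from $\partial\Omega$.

Let $P$ be the monic polynomial with these zeros, and let $G=P/\chi_a$. Both $G$ and $1/G$ are holomorphic in $\Omega$ and uniformly bounded on $\partial\Omega$, hence in $\Omega$. The Hermite interpolant of $G$ at the zeros of $P$ is

$$Q(z)=\frac1{2\pi\mathrm i}\oint_{\partial\Omega}\frac{P(w)-P(z)}{w-z}\,\frac{\mathrm dw}{\chi_a(w)}.$$

It is real by symmetry and satisfies (i). Moreover, $1/\chi_a-Q/P$ is holomorphic in $\Omega$.

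Moving the line of Laplace inversion gives, for $t>0$,

$$x_-(t)=\mathrm e^{-2t}+\frac1{2\pi\mathrm i}\int_{\operatorname{Re}z=-\sigma}\mathrm e^{tz}\Big(\frac1{\chi_a(z)}-\frac1{z+2}\Big)\mathrm dz.$$

The bracket is bounded by $C|z|^{-2}$, so $|x_-(t)|\le C\mathrm e^{-t/2}$. On $[-3,0)$, the function $x_-=-x_+$ and its derivative are bounded. Finally, $x_-'=a*x_-$ on $(0,\infty)$, because $x$ and $x_+$ both solve this equation. This proves (ii). □

### 5.2. Proof of Theorem 2.2

Fix $m>0$, on which constants may now depend. Put $\ell=\log T$ and

$$\mathcal N(\mu)=\|\mu*X\|_{L^2[d,T]}+\sqrt T\|\mu\|.$$

For $t\ge d$ and $u\in[0,d]$, (2.1) gives $X(t-u)=\int_{[0,t]}x(t-u-v)\,\mathrm dY(v)$. We split $x$ in this formula.

*Step 1: the stable part.* Let $X_-(t,u)=\int_{[0,t]}x_-(t-u-v)\,\mathrm dY(v)$. For every $b\ge2$,

$$\|X_-(t,u)\|_{L^b(\mathbb P)}\le C_b,\qquad\|X_-(t,u)-X_-(t,u')\|_{L^b(\mathbb P)}\le C_b|u-u'|^{1/2}.$$

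For the Wiener integral this follows from Lemma 2.1(ii). The remaining terms are bounded and Lipschitz in $u$ with constant $C\|F\|_\infty$, since $t-u\ge0$ and $x_-$ has bounded variation.

By the Minkowski and Burkholder–Davis–Gundy inequalities, the same moment bounds hold for

$$T^{-1/2}X_-(\cdot,u)\in L^2[d,T]\qquad\text{and}\qquad T^{-1/2}\int_d^\cdot X_-(v,u)\,\mathrm dW(v)\in C[d,T].$$

Kolmogorov's criterion gives versions continuous in $u$, whose suprema over $u$ have bounded moments of every order. Let $D_\mu$ and $M^-(\mu)$ denote the $\mu$-integrals of the two unnormalized processes. Then, simultaneously in $\mu$,

$$\|D_\mu\|_{L^2[d,T]}+\sup_t|M^-_t(\mu)|\prec\sqrt T\|\mu\|.\tag{5.1}$$

*Step 2: a spectral gap.* One of the $k+1$ intervals $(i\ell^2/T,(i+1)\ell^2/T]$, $0\le i\le k$, contains no real part of a zero of $P$. Let $\theta$ be its left end. It is deterministic, and $0\le\theta T\le k\ell^2$.

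Factor $P=P_0P_1$, where $P_0$ collects the zeros with real part at most $\theta$. Write $Q/P=Q_0/P_0+Q_1/P_1$. If a factor is constant, the corresponding terms below are omitted. The resultant of $P_0$ and $P_1$ has modulus at least $T^{-k^2}$, so by Cramer's rule the coefficients of $Q_0,Q_1$ are at most $T^C$. At the zeros of $P_1$ we have $|Q_1|=|Q/P_0|\ge c$.

Let $B_i$ be the matrix of multiplication by $z$ on $\mathbb R[z]/(P_i)$ in the monomial basis. Let $b_i$ and $c_i$ be the first and last basis vectors. For entire $f$, the residues of $f/P_i$ sum to $c_i^\top f(B_i)b_i$. Hence, with

$$Z_i(t)=\int_{[0,t]}\mathrm e^{(t-v)B_i}Q_i(B_i)b_i\,\mathrm dY(v),\qquad\zeta_i^\top=c_i^\top\int \mathrm e^{-uB_i}\mu(\mathrm du),$$

we have $|\zeta_i|\le C\|\mu\|$ and

$$\mu*X=D_\mu+\sum_i\zeta_i^\top Z_i,\qquad M^d_t(\mu)=M^-_t(\mu)+\sum_i\zeta_i^\top\int_d^tZ_i\,\mathrm dW.\tag{5.2}$$

The $B_i$ have bounded size and norm. Schur triangularization therefore gives, for $0\le t\le T$,

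$$\|\mathrm e^{tB_0}\|\le T^C\mathrm e^{\theta T},\qquad\|\mathrm e^{-tB_1}\|\le T^C\mathrm e^{-(\theta+\ell^2/T)t}.\tag{5.3}$$

*Step 3: the explosive coefficient is small.* Define

$$\Gamma=Q_1(B_1)\int_{[0,T]}\mathrm e^{-vB_1}\mathrm dY(v),\qquad E(t)=\mathrm e^{(t-T)B_1}b_1,$$

$$U(t)=\int_t^T\mathrm e^{(t-v)B_1}Q_1(B_1)b_1\,\mathrm dW(v).$$

Functions of $B_1$ commute, so $Z_1=\Gamma \mathrm e^{TB_1}E-U$ on $[d,T]$. Note that $E$ is deterministic.

The eigenvalues of $\Gamma$ are $Q_1(\lambda)\int_{[0,T]} \mathrm e^{-v\lambda}\mathrm dY(v)$, with $P_1(\lambda)=0$. Given $\mathcal F_0$, the real part of this integral is Gaussian. Its variance is at least $c$, because $|\lambda|\le C$. Hence, outside an event of probability $CT^{-m}$:

* all eigenvalues of $\Gamma$ have modulus at least $cT^{-m}$;
* $\|F\|_\infty+\sup_{t\le T}|W(t)|\le T$;
* $\|D_\mu\|_{L^2[d,T]}\le T\|\mu\|$ for all $\mu$.

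We work on the event where these statements hold. Integration by parts, (5.3) and Cramer's rule give

$$\sup_{[d,T]}|Z_0|\le T^C\mathrm e^{\theta T},\qquad\sup_{[d,T]}(|U|+|E|)+\|\Gamma\|+\|\Gamma^{-1}\|\le T^C.\tag{5.4}$$

Put $w^\top=\zeta_1^\top\Gamma \mathrm e^{TB_1}$. By (5.2),

$$\zeta_0^\top Z_0+w^\top E=\mu*X-D_\mu+\zeta_1^\top U.\tag{5.5}$$

The vectors $b_1,B_1b_1,\dots$ form the standard basis, so the matrix $\int_{-1}^0\mathrm e^{tB_1}b_1b_1^\top \mathrm e^{tB_1^\top}\mathrm dt$ is positive definite. It is uniformly so, since bounded companion matrices of a given size form a compact set. Together with (5.4) and (5.5), this gives

$$|w|\le C\|w^\top E\|_{L^2[T-1,T]}\le T^C\mathrm e^{\theta T}\mathcal N(\mu).$$

Set $\kappa=\mathrm e^{-\theta T-\ell^2}$. From $\zeta_1^\top=w^\top \mathrm e^{-TB_1}\Gamma^{-1}$ we get $|\zeta_1|\le T^C\kappa|w|$. Therefore

$$|\zeta_1|+\kappa(|\zeta_0|+|w|)\le T^C\mathrm e^{-\ell^2}\mathcal N(\mu).\tag{5.6}$$

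The factor $\mathrm e^{-\ell^2}$ is smaller than every power of $T$.

*Step 4: self-normalization.* We have $\mathrm dZ_1=B_1Z_1\mathrm dt+Q_1(B_1)b_1\mathrm dW$ on $[d,T]$, and $E'=B_1E$. Integrating by parts in both stochastic integrals on the left yields

$$\int_d^tZ_1\mathrm dW-\Gamma \mathrm e^{TB_1}\!\int_d^tE\,\mathrm dW=-[UW]_d^t+\int_d^tWB_1U\,\mathrm dv-Q_1(B_1)b_1\Big(\int_d^tW\mathrm dW+t-d\Big).$$

The right side is bounded by $T^C$. By (5.2) and (5.6),

$$\big|M^d_t(\mu)-M^-_t(\mu)-(\zeta_0,w)^\top L_t\big|\le\mathcal N(\mu),\tag{5.7}$$

where $L_t=\int_d^t\Phi\,\mathrm dW$ and $\Phi=(Z_0,E)$ is adapted.

Let $V_t=\int_d^t\Phi\Phi^\top\mathrm dv$. We use the method of mixtures (de la Peña *et al.* 2009). Averaging $\exp(\zeta^\top L_t-\frac12\zeta^\top V_t\zeta)$ over $\zeta\sim N(0,\kappa^{-2}I)$ shows that

$$\det(I+\kappa^{-2}V_t)^{-1/2}\exp\big(\tfrac12L_t^\top(\kappa^2I+V_t)^{-1}L_t\big)$$

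is a non-negative supermartingale starting at one. It stays below $T^m$ with probability at least $1-T^{-m}$.

By (5.4) and $\theta T\le k\ell^2$, we have $\log\det(I+\kappa^{-2}V_T)\le C\ell^2$. The Cauchy–Schwarz inequality now gives, for all $t$ and $\mu$,

$$|(\zeta_0,w)^\top L_t|\le C\ell\big(\|\zeta_0^\top Z_0+w^\top E\|_{L^2[d,T]}+\kappa(|\zeta_0|+|w|)\big).$$

By (5.4)–(5.6), this is at most $C\ell(\mathcal N(\mu)+\|D_\mu\|_{L^2[d,T]})$. Combining with (5.1) and (5.7) proves the theorem, since $m$ was arbitrary. □

## 6. Proof of the upper bound

### 6.1. Proof of Theorem 3.1

We repeatedly use hypercontractivity: every $L^b$-norm of a double Wiener integral is bounded by a multiple of its $L^2$-norm.

**Lemma 6.1.** *Simultaneously for all $h\in\mathcal M_1$ and all $f$ in the range of $\Pi$,*

$$\int_3^{T'}W_f\,(h*X)\,\mathrm dt-n\langle f,h*x\rangle\prec\|f\|_1\big(\|h*X\|_{L^2[1,T]}+\sqrt T\|h\|\big).$$

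*Proof.* By linearity and a union bound, it suffices to treat $f=f_i$, for which $\|f\|_1=1$.

For $w\in[-1,2]$, let $\pi_w\in\mathcal M_1$ represent the map from an initial segment to the value at time $w$ of the noise-free solution. Then $\|\pi_w\|\le C$, and $w\mapsto\pi_w$ is weak\* continuous. Applying (2.1) from time $v\ge1$ gives

$$X(v+w)=(\pi_w*X)(v)+\int_v^{v+w_+}x(v+w-v')\,\mathrm dW(v').\tag{6.1}$$

Fix $z\in[0,1]$ and $t\in[3,T']$. On $[t-2,t]$, the process $v\mapsto(\pi_{t-z-v}*X)(v)$ is a martingale with differential $x(t-z-v)\mathrm dW(v)$ and terminal value $X(t-z)$. Apply Itô's product rule to it and to $v\mapsto\int_{t-2}^vf(t-v')\mathrm dW(v')$. Then integrate over $t$ and use the stochastic Fubini theorem. This gives

$$\int_3^{T'}W_f(t)X(t-z)\,\mathrm dt=n\langle f,x(\cdot-z)\rangle+\int_0^2f(u)\big(M^1_{T'-u}-M^1_{3-u}\big)(\pi_{u-z})\,\mathrm du+\Xi_z.\tag{6.2}$$

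Here $\Xi_z$ is the iterated Wiener integral over $v'<v$ with kernel

$$k_z(v,v')=\int_3^{T'}f(t-v')\,x(t-z-v)\,\mathrm dt.$$

This kernel vanishes unless $1\le v'\le T'$ and $v-v'\le2$. On $[-3,2]$ the function $x$ is bounded and of bounded variation, uniformly in $a$. Minkowski's inequality therefore gives

$$\mathbb E\,\Xi_z^2\le CT,\qquad\mathbb E(\Xi_z-\Xi_{z'})^2\le CT|z-z'|.$$

By hypercontractivity and Kolmogorov's criterion, $\sup_z|\Xi_z|\prec\sqrt T$ for a continuous version. All terms of (6.2) are now continuous in $z$, so almost surely (6.2) holds for all $z$.

Integrate (6.2) against $h(\mathrm dz)$. The middle term then involves $\mu_u=\int\pi_{u-z}h(\mathrm dz)$, with $\|\mu_u\|\le C\|h\|$. By (6.1) and integration by parts, for $v\in[1,T']$,

$$|(\mu_u*X)(v)-(h*X)(v+u)|\le C\|h\|\sup_{t,t'\le T,\ |t-t'|\le2}|W(t)-W(t')|\prec\|h\|.$$

Hence $\|\mu_u*X\|_{L^2[1,T']}\prec\|h*X\|_{L^2[1,T]}+\sqrt T\|h\|$, simultaneously in $u$ and $h$. Theorem 2.2 with horizon $T'$ finishes the proof. □

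Now put

$$h=a-\tilde a,\qquad D=h*X,\qquad\phi=h*x,\qquad H=A-\tilde A.$$

Note that $\|h\|\le R+\log T\prec1$. Norms of $\phi$ and $H$ refer to $[0,2]$, and $\|D\|$ is the norm in $L^2[1,T]$.

*Step 1: the pilot.* For large $T$, the true weight is admissible in the maximization. Comparing the criterion at $\tilde a$ and at $a$ gives $\|D\|^2\le2|M^1_T(h)|$. By Theorem 2.2, $\|D\|^2\prec\|D\|+\sqrt T$, and so

$$\|D\|^2\prec\sqrt T.\tag{6.3}$$

*Step 2: the residual autocorrelation.* Since $\mathrm d\tilde W=\mathrm dW+D\,\mathrm dt$,

$$n\langle\hat\phi,f_i\rangle=\int_3^{T'}W_{f_i}\mathrm dW+\int_3^{T'}W_{f_i}D\,\mathrm dt+M^3_{T'}(f_i*h)+\int_3^{T'}(f_i*D)D\,\mathrm dt.$$

Young's inequality gives $\|f_i*D\|_{L^2[3,T']}\le\|D\|$. By Theorem 2.2 and (6.3), the last two terms are $O_\prec(\sqrt T)$. By Lemma 6.1, the second term is $n\langle f_i,\phi\rangle+O_\prec(\sqrt T)$. Thus

$$\hat\phi=\Pi\phi+n^{-1/2}\xi+\mathcal R,\qquad\|\mathcal R\|_\infty\prec T^{-1/2}.\tag{6.4}$$

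The supremum and the variation of $\phi$ are at most $C\|h\|$. Consequently

$$\|\phi-\Pi\phi\|_1+\|\phi-\Pi\phi\|_2^2\prec T^{-2}.\tag{6.5}$$

*Step 3: the size of $\phi$.* Write $f=\Pi\phi=\sum_i\beta_i\mathbf 1_{[0,i/N)}$, where $\sum_i|\beta_i|\le C\|h\|$. For $u,u'\in[0,2]$, the variable

$$\int_3^{T'}\big(W(t)-W(t-u)\big)\big(W(t)-W(t-u')\big)\mathrm dt-n\min(u,u')$$

is a double Wiener integral with variance at most $CT$. A union bound over the grid gives $\|W_f\|^2_{L^2[3,T']}=n\|f\|_2^2+O_\prec(\sqrt T)$. Lemma 6.1 and (6.3) then yield

$$n\|f\|_2^2=n\langle f,\phi\rangle\le\|W_f\|_{L^2[3,T']}\|D\|+O_\prec(\sqrt T)\le\tfrac n2\|f\|_2^2+O_\prec(\sqrt T).$$

With (6.5), we obtain $\|\phi\|_2^2\prec T^{-1/2}$.

The integrated equation for $x$ reads $x=\mathbf 1_{[0,\infty)}+A*x$. Convolving with $h$ gives

$$H=\phi-A*\phi.\tag{6.6}$$

Therefore $\|H\|_2\le(1+2R)\|\phi\|_2$, and $\|H*\phi\|_\infty\le\|H\|_2\|\phi\|_2\prec T^{-1/2}$.

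*Step 4: the correction.* By (3.1) and (6.6),

$$\hat A-A=(\hat\phi-\phi)-\tilde A*(\hat\phi-\phi)+H*\phi.$$

The middle term is the convolution of $\tilde a$ with $u\mapsto\int_0^u(\hat\phi-\phi)$. We have

$$\sup_u\Big|\int_0^u\xi\Big|=\max_i|\langle\xi,\mathbf 1_{[0,i/N)}\rangle|\prec1,$$

because these are double Wiener integrals with variance at most two. By (6.4), (6.5) and $\|\tilde a\|\le\log T$, the middle term is $O_\prec(T^{-1/2})$ in supremum norm. Applying (6.4) and (6.5) to the first term proves (3.2).

*Step 5: tails.* Diagonalize the symmetrization of the kernel $n^{-1/2}(\Pi f)(t-v)\mathbf 1_{[3,T']}(t)$. This gives $\langle\xi,f\rangle=\sum_l\lambda_l(G_l^2-1)$ with independent standard normal $G_l$. The Itô isometry and Young's inequality show that

$$2\sum_l\lambda_l^2=\|\Pi f\|_2^2\le1,\qquad\max_l|\lambda_l|\le n^{-1/2}\|f\|_1\le n^{-1/2}.$$

Such a sum exceeds $2\|\lambda\|_{\ell^2}\sqrt t+2\|\lambda\|_{\ell^\infty}t$ with probability at most $\mathrm e^{-t}$ (Boucheron *et al.* 2013, Example 2.12). For $t\le n$ this level is at most $(\sqrt2+2)\sqrt t$, which proves (3.3). □

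### 6.2. The shrinkage rule

We suppress the level index.

**Lemma 6.2.** *Always $|\hat\alpha_k|\le|y_k|$ and $(\hat\alpha-y)^*_i\le\tau_{\lceil i/2\rceil}$. If a vector $\alpha$ satisfies $(y-\alpha)^*_i\le\tau_i$ for all $i$, then*

$$(\hat\alpha-\alpha)^*_i\le2\min\big(\alpha^*_{\lceil i/4\rceil},\tau_{\lceil i/4\rceil}\big).$$

*Proof.* The new moduli are non-increasing in the rank $i$ and lie between $y_i^*-\tau_{\lceil i/2\rceil}$ and $y_i^*$. Since $\tau_i$ decreases, the first claims follow.

Any two vectors satisfy $(u+v)^*_i\le u^*_{\lceil i/2\rceil}+v^*_{\lceil i/2\rceil}$. Hence $y^*_l-\tau_{\lceil l/2\rceil}\le\alpha^*_{\lceil l/2\rceil}$, and so $\hat\alpha^*_i\le\alpha^*_{\lceil i/2\rceil}$. Apply the same inequality to $\hat\alpha+(-\alpha)$ and to $(\hat\alpha-y)+(y-\alpha)$. □

### 6.3. Proof of Theorem 3.2

The class $\mathcal B(s,p,q,S)$ is bounded in $\mathcal L^\rho$, hence in total variation, so Theorem 3.1 applies uniformly. Let $\alpha_{jk}=\langle A,\psi_{jk}\rangle$. For a vector $v$ of length $2^j$, write $|v|_w=(2^{-j}\sum_k|v_k|^w)^{1/w}$. By (A.1),

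$$|\alpha_j|_p=S_j2^{-j(s+3/2)},\qquad\|(S_j)\|_{\ell^q}\le C.$$

Put $\varepsilon=T^{-1/2}$ and $\bar\varepsilon=(\log T/T)^{1/2}$. The polynomial exponent of $r_T$ is smaller than $1/2$. We can therefore fix $\eta\in(0,1/6)$ with $T^{3\eta-1/2}=o(r_T)$.

*Step 1: a good event.* With probability at least $1-CT^{-3}$, the following hold.

(a) $|\langle\hat A-A,f\rangle|\le T^{\eta-1/2}$ for $f=\mathbf 1_{[0,1]}$, $\mathbf 1_{[1,2]}$, $\psi^0_k$ and $\psi_{jk}$ with $j\le J$.

(b) $(y_j-\alpha_j)^*_i\le\tau_{ji}$ for all $i$, whenever $T^\eta\le2^j\le2^J$.

Statement (a) is immediate from Theorem 3.1.

For (b), set $t=i\log(2\mathrm e2^j/i)+4\log T$. The first summand increases in $i$ and is at most $0.85T$, so $t\le n$. If $i$ of the numbers $|\langle\xi,\psi_{jk}\rangle|$ exceed $\frac72\sqrt{t/i}$, then $\langle\xi,f\rangle>\frac72\sqrt t$ for some function $f=i^{-1/2}\sum\pm\psi_{jk}$ with $i$ terms. There are at most $(2\mathrm e2^j/i)^i$ such functions, so by (3.3) this has probability at most $T^{-4}$. There are at most $T$ pairs $(j,i)$.

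On these levels the remainder in (3.2) is $O_\prec(T^{-1/2-\eta/2})$. It is thus at most $\frac12n^{-1/2}$ outside an event of probability $CT^{-3}$. Since $t\ge i$ and $\tau_{ji}=4\sqrt{t/(in)}$, (b) follows.

On the good event all $y_{jk}$ are bounded, so $\|\hat g\|_\infty\le CT^{3/2}$ and the estimator is not reset to zero. The complement contributes at most $C/T$ to the risk. The formulas for $\hat\gamma_0,\hat\gamma_1$ return $\gamma_0,\gamma_1$ when $\hat A,\hat g$ are replaced by $A,g$. By (a), it therefore remains to prove $\|\hat g-g\|_\rho\le Cr_T$ on the good event.

*Step 2: low and high levels.* By (a) and Lemma 6.2, the scaling functions and the levels with $2^j<T^\eta$ contribute at most $CT^{3\eta-1/2}$.

By (A.2), the levels $j>J$ contribute at most $C\sum_{j>J}2^{-js'}\le CT^{-s'}$. This is at most $Cr_T$. Indeed, $s'\ge s/3$ in the regular and critical zones, while $2s+3-2/p=2s'+3-2/\rho>1$ in the sparse zone.

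*Step 3: intermediate levels.* For $T^\eta\le2^j\le2^J$ we have $\log T\le\eta^{-1}i\log(2\mathrm e2^j/i)$, so $\tau_{ji}\le C\varepsilon\sqrt{\log(2\mathrm e2^j/i)}$. By (b) and Lemma 6.2, the errors $\Delta_j=\hat\alpha_j-\alpha_j$ satisfy

$$|\Delta_j|_p\le CS_j2^{-j(s+3/2)},\qquad|\Delta_j|_w\le C_w\varepsilon\quad(w<\infty),\qquad|\Delta_j|_\infty\le C\bar\varepsilon.\tag{6.7}$$

By (A.2), level $j$ contributes at most $C2^{3j/2}|\Delta_j|_\rho$.

*Regular zone.* If $p\ge\rho$, put $\vartheta=1$. Otherwise define $\vartheta$ by $1/\rho=\vartheta/p+(1-\vartheta)/w$, with $w>\rho$. Since $\vartheta\to p/\rho>3/(2s+3)$ as $w\to\infty$, we can fix a finite $w$ with $\vartheta(s+3/2)>3/2$. In both cases, Hölder's inequality and (6.7) give

$$2^{3j/2}|\Delta_j|_\rho\le C2^{3j/2}\varepsilon\min\big(1,(2^{-j(s+3/2)}/\varepsilon)^\vartheta\big).$$

The bound grows geometrically until $2^{j(s+3/2)}=1/\varepsilon$ and decays geometrically afterwards. Its sum is at most $C\varepsilon^{2s/(2s+3)}=Cr_T$.

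*Sparse zone.* Here $p\le\rho$. Put $\vartheta=p/\rho$, or $\vartheta=0$ if $\rho=\infty$, so that $\vartheta(s+3/2)<3/2$. We use $|\Delta_j|_\rho\le2^{j(1/p-1/\rho)}|\Delta_j|_p$, and also interpolation between $p$ and $\infty$. This gives

$$2^{3j/2}|\Delta_j|_\rho\le C\min\big(2^{-js'},\ \bar\varepsilon^{1-\vartheta}2^{j(3/2-\vartheta(s+3/2))}\big).$$

The first sequence decreases geometrically and the second increases geometrically. They meet at $2^{j(s+3/2-1/p)}=1/\bar\varepsilon$, where both equal $r_T$. The sum is at most $Cr_T$.

*Critical zone.* We argue pointwise, as in Hedberg (1972). Let $\bar\Delta_j(u)$ be the largest $|\Delta_{jk}|$ with $u\in\operatorname{supp}\psi_{jk}$, and put $G=\max_j2^{j(s+3/2)}\bar\Delta_j$ over the intermediate levels. Then

$$\Big|\sum_{j,k}\Delta_{jk}\psi_{jk}'\Big|\le C\sum_j\min(2^{3j/2}\bar\varepsilon,2^{-js}G)\le C\bar\varepsilon^{2s/(2s+3)}G^{3/(2s+3)}.$$

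Since $3\rho/(2s+3)=p$, the $L^\rho$-norm of the last factor is $(\int G^p)^{1/\rho}$. By (6.7),

$$\int G^p\le C\sum_j2^{jp(s+3/2)}|\Delta_j|_p^p\le C\sum_{j\le J}S_j^p\le C(\log T)^{(1-p/q)_+}.$$

This again gives $Cr_T$. □

## 7. Proof of the lower bound

*Proof of Theorem 4.1.* One application of Fano's lemma covers all three zones. Take a set $\mathcal J$ of $\Lambda$ levels and integers $L\ge4$, $m_j\ge1$ such that, for $j\in\mathcal J$,

$$C_0\Lambda Lm_j\le2^j,\qquad2^{j(s+3/2)}(m_j2^{-j})^{1/p}\sqrt{\log L/T}\le C\Lambda^{-1/q}.\tag{7.1}$$

Divide $(0,1)$ into $\Lambda$ equal intervals, one for each level. Divide the interval of level $j$ into $m_j$ equal blocks. If $C_0$ is large, each block contains the disjoint supports of $L$ interior wavelets of its level.

Let $\omega$ select one of these wavelets in every block, and put

$$a_\omega=-\tfrac S2\delta_0+g_\omega,\qquad g_\omega=\tau\sum_{\text{selected}}\psi_{jk}',\qquad\tau=c_0\sqrt{\log L/T}.$$

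By (A.1) and (7.1), a small $c_0\le1/4$ ensures $\|g_\omega\|_{B^s_{p,q}}\le S/2$ and $\|g_\omega\|_1\le S/4$. Thus $a_\omega\in\mathcal B(s,p,q,S)$. Also $v_0(a_\omega)\le-\delta$ whenever $\delta+\mathrm e^\delta S/4<S/2$. For $\operatorname{Re}z\ge0$,

$$|\chi_{a_\omega}(z)|\ge|z+S/2|-S/4\ge|z|/2.$$

Suppose $\omega$ and $\omega'$ differ in one block. Then $a_\omega-a_{\omega'}=H'$, where $H$ is compactly supported in $(0,1)$ and $\|H\|_2^2=2\tau^2$. Let $x$ be the fundamental solution for $a_\omega$. Girsanov's theorem, (2.1) and Plancherel's identity bound the Kullback–Leibler divergence by

$$\frac12\mathbb E_{a_\omega}\int_0^T(H'*X)^2\mathrm dt\le\frac T2\|H'*x\|^2_{L^2(0,\infty)}\le2T\|H\|_2^2\le\frac14\log L.$$

Draw $\omega$ uniformly. Given any estimator $\bar a$, choose in each block the candidate closest to its density in the $L^\rho$-norm of that block.

Fano's inequality (Tsybakov 2009, Section 2.7) states that a test among $L$ equally likely laws, with pairwise divergences at most $\kappa$, errs with probability at least $1-(\kappa+\log2)/\log L$. Conditioning on the other blocks, we see that each block is decoded wrongly with probability at least $1/4$.

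A wrong decision at level $j$ forces an $L^\rho$-error of at least $c\tau2^{j(3/2-1/\rho)}$ on that block. For $\rho<\infty$, let $Z$ be the sum of the weights $2^{j(3\rho/2-1)}$ over the wrongly decoded blocks, divided by their sum over all blocks. Then $Z\in[0,1]$, so $\mathbb EZ^{1/\rho}\ge\mathbb EZ\ge1/4$. The maximal risk is therefore at least

$$c\,\tau\Big(\sum_{j\in\mathcal J}m_j2^{j(3\rho/2-1)}\Big)^{1/\rho}.\tag{7.2}$$

For $\rho=\infty$, a single block gives the bound $c\tau2^{3j/2}$.

*Regular zone.* Take one level with $2^j\asymp T^{1/(2s+3)}$, $L=4$ and $m_j=\lfloor2^j/(4C_0)\rfloor$. Then (7.1) holds, and (7.2) is of order $T^{-s/(2s+3)}$.

*Sparse zone, and critical zone with $q\le p$.* Take one level with $2^{j(s+3/2-1/p)}\asymp1/\bar\varepsilon$, $m_j=1$ and $L=\lfloor2^j/C_0\rfloor$. Then $\tau\asymp\bar\varepsilon$, and the bound is of order $2^{-js'}\asymp r_T$. On the critical line we have used $s'/(2s+3-2/p)=s/(2s+3)$.

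*Critical zone with $q>p$.* Fix $\beta_1,\beta_2$ with

$$\frac1{2s+3}<\beta_1<\beta_2<\frac1{2s+3-2/p},$$

and let $\mathcal J=\{j:T^{\beta_1}\le2^j\le T^{\beta_2}\}$. Then $\Lambda\asymp\log T$. Put

$$m_j=\big\lfloor2^j(\bar\varepsilon\,2^{j(s+3/2)}\Lambda^{1/q})^{-p}\big\rfloor.$$

The choice of $\beta_2$ gives $\min_jm_j\to\infty$. The choice of $\beta_1$ gives $m_j2^{-j}\le T^{-2\beta}$ for some $\beta>0$. Hence (7.1) holds with $L=\lceil T^\beta\rceil$.

Since $p(s+3/2)=3\rho/2$, each summand in (7.2) is of order $\bar\varepsilon^{-p}\Lambda^{-p/q}$. The bound is thus of order $\bar\varepsilon^{1-p/\rho}\Lambda^{(1-p/q)/\rho}\asymp r_T$. □

Corollary 4.2 follows by combining Theorems 3.2 and 4.1.

## Appendix: function spaces and wavelets

We use the orthonormal basis of $L^2[0,1]$ due to Cohen *et al.* (1993), with enough smoothness and vanishing moments for the given $s_{\max}$. It consists of finitely many scaling functions $\psi_k^0$ and of $2^j$ wavelets $\psi_{jk}$ at each level $j\ge j_0$.

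The following facts are standard; see Cohen (2003, Chapter 3) and Triebel (1983, Chapter 3). First, $B^s_{p,q}\subset L^\rho$ continuously if $\rho\ge1$ and $s>(1/p-1/\rho)_+$.

Second, let $(1/p-1)_+<s\le s_{\max}$. A function $A$ on $(0,1)$ lies in $B^{s+1}_{p,q}$ exactly when it is a primitive of some $g\in B^s_{p,q}$. With $\alpha_{jk}=\langle A,\psi_{jk}\rangle$ and the normalized norms of Section 6.3,

$$\|A\|_1+\|g\|_{B^s_{p,q}}\asymp\max_k|\langle A,\psi^0_k\rangle|+\big\|\big(2^{j(s+3/2)}|\alpha_j|_p\big)_j\big\|_{\ell^q}.\tag{A.1}$$

Third, the supports at level $j$ have length at most $C2^{-j}$ and bounded overlap. Moreover $|\psi_{jk}|\le C2^{j/2}$ and $|\psi'_{jk}|\le C2^{3j/2}$. Consequently

$$\Big\|\sum_kv_k\psi_{jk}'\Big\|_\rho\le C2^{3j/2}|v|_\rho.\tag{A.2}$$

When $s'>0$, it follows that the differentiated wavelet series of $A$ converges to $g$ in $L^\rho$.

## References

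Abramovich, F., Benjamini, Y., Donoho, D.L. and Johnstone, I.M. (2006) Adapting to unknown sparsity by controlling the false discovery rate. *Ann. Statist.*, **34**, 584–653.

Abramovich, F. and Silverman, B. (1998) Wavelet decomposition approaches to statistical inverse problems. *Biometrika*, **85**, 115–129.

Bellec, P.C., Lecué, G. and Tsybakov, A.B. (2018) Slope meets Lasso: improved oracle bounds and optimality. *Ann. Statist.*, **46**, 3603–3642.

Benke, J.M. and Pap, G. (2015) One-parameter statistical model for linear stochastic differential equation with time delay. arXiv:1510.04115.

Birgé, L. and Massart, P. (2001) Gaussian model selection. *J. Eur. Math. Soc.*, **3**, 203–268.

Boucheron, S., Lugosi, G. and Massart, P. (2013) *Concentration Inequalities*. Oxford University Press.

Cohen, A. (2003) *Numerical Analysis of Wavelet Methods*. North-Holland.

Cohen, A., Daubechies, I. and Vial, P. (1993) Wavelets on the interval and fast wavelet transforms. *Appl. Comput. Harmon. Anal.*, **1**, 54–81.

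de la Peña, V.H., Lai, T.L. and Shao, Q.-M. (2009) *Self-Normalized Processes*. Springer.

Donoho, D.L., Johnstone, I.M., Kerkyacharian, G. and Picard, D. (1996) Density estimation by wavelet thresholding. *Ann. Statist.*, **24**, 508–539.

Erdős, L., Knowles, A. and Yau, H.-T. (2013) Averaging fluctuations in resolvents of random band matrices. *Ann. Henri Poincaré*, **14**, 1837–1926.

Faradonbeh, M.K.S., Tewari, A. and Michailidis, G. (2018) Finite time identification in unstable linear systems. *Automatica*, **96**, 342–353.

Greenshtein, E. and Ritov, Y. (2004) Persistence in high-dimensional linear predictor selection and the virtue of overparametrization. *Bernoulli*, **10**, 971–988.

Gushchin, A.A. and Küchler, U. (1999) Asymptotic inference for a linear stochastic differential equation with time delay. *Bernoulli*, **5**, 1059–1098.

Gushchin, A.A. and Küchler, U. (2000) On stationary solutions of delay differential equations driven by a Lévy process. *Stochastic Process. Appl.*, **88**, 195–211.

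Hedberg, L.I. (1972) On certain convolution inequalities. *Proc. Amer. Math. Soc.*, **36**, 505–510.

Hoffmann, M. and Reiss, M. (2008) Nonlinear estimation for linear inverse problems with error in the operator. *Ann. Statist.*, **36**, 310–336.

Johnstone, I.M. and Paul, D. (2014) Adaptation in some linear inverse problems. *Stat*, **3**, 187–199.

Juditsky, A. (1997) Wavelet estimators: adapting to unknown smoothness. *Math. Methods Statist.*, **6**, 1–25.

Lai, T.L. and Wei, C.Z. (1983) Asymptotic properties of general autoregressive models and strong consistency of least-squares estimates of their parameters. *J. Multivariate Anal.*, **13**, 1–23.

Reiss, M. (2002) Minimax rates for nonparametric drift estimation in affine stochastic delay differential equations. *Statist. Inference Stochastic Process.*, **5**, 131–152.

Reiss, M. (2005) Adaptive estimation for affine stochastic delay differential equations. *Bernoulli*, **11**, 67–102.

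Sarkar, T. and Rakhlin, A. (2019) Near optimal finite time identification of arbitrary linear dynamical systems. *Proc. 36th ICML*. arXiv:1812.01251.

Schmidt-Hieber, J. (2013) On an estimator achieving the adaptive rate in nonparametric regression under $L^p$-loss for all $1\le p\le\infty$. arXiv:1303.3118.

Triebel, H. (1983) *Theory of Function Spaces*. Birkhäuser.

Tsybakov, A.B. (2009) *Introduction to Nonparametric Estimation*. Springer.

Zhang, C.-H. and Zhang, S.S. (2014) Confidence intervals for low dimensional parameters in high dimensional linear models. *J. Roy. Statist. Soc. Ser. B*, **76**, 217–242.
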